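\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
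\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\zb}{\boldsymbol{\zeta}}
\newcommand{\msg}{\mathsf{m}}
\newcommand{\Alg}{\textnormal{DisSketch}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Communication Cost of Distributed Contextual Linear Bandits\\
for Every Context Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents that play a $d$-dimensional contextual linear bandit for $T$ rounds and know the distribution of their decision sets. Amani, Lattimore, Gy\"orgy and Yang showed that $\Ot(dN)$ bits of communication give the worst-case optimal regret, and that $\Omega(dN)$ bits are needed for one particular distribution. We determine, for every distribution, how far these bounds can be improved. For a fixed number of arms, and up to logarithmic factors in the regret and the budget and a lower-order term, the minimax regret with $kN$ bits is $NT\rho(k)$. Here $\rho(k)$ is the value of an experimental design problem in which the $k$ largest eigenvalues are discounted by a factor of about $N$. The lower bound covers all interactive protocols, even with a free uplink. It is attained by an algorithm, \Alg, that exchanges $\Ot(k)$ linear measurements of the parameter. The same curve holds on every connected network without a server, up to a delay term. As a consequence, on any distribution with single-agent regret $\sqrt{d_{\rm eff}T}$, collaboration gains at most a logarithmic factor below $\tilde\Omega(d_{\rm eff}N)$ bits. For contexts with Zipf frequencies of exponent $\beta$, centralized regret costs $\tilde\Theta(dN)$ bits if $\beta\le2$ and $\tilde\Theta(N\min\{d,N^{1/(\beta-2)}\})$ bits if $\beta>2$.
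\end{abstract}

\section{INTRODUCTION}

A contextual bandit learner sees a set of options, picks one, and observes the reward of that option alone. When $N$ learners face the same reward model, pooling their observations can reduce the regret of each by a factor $\sqrt N$. Pooling requires communication, and it is natural to ask how many bits this speed-up costs.

\citet{amani} studied the question for linear rewards and decision sets drawn from a known distribution $\Dc$. Their algorithm has regret $\Ot(\sqrt{dNT})$ and sends $\Ot(dN)$ bits. They also constructed a distribution, made of $d/2$ equally likely two-armed problems, on which fewer than $dN/64$ bits give no speed-up. This settles the worst case over $\Dc$.

Since the agents know $\Dc$, however, a protocol can be designed for the distribution at hand, and a worst-case bound does not say what such a protocol can achieve. With fewer than $d$ bits per agent the problem changes character. The server cannot deliver a parameter estimate, so each agent must rely on its own data in most directions. The agents then disagree about which arms are worth exploring, and yet they must agree on what to tell each other. In this paper, we first prove a lower bound for every distribution and every budget, and then give an algorithm that matches it.

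\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\|\x\|_\A^2=\x^\top\A\x$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the positive semi-definite order is $\preceq$, and $\e_j$ is a standard basis vector. We set $\iota=\log(16dKNT)$, where $K$ is the number of arms. The symbol $\Oc$ hides absolute constants. A tilde, as in $\Ot$, also hides powers of $\iota$ and treats $K$ as a constant.

\subsection{Problem formulation}

In round $t\in[T]$, agent $i\in[N]$ receives a decision set $\Xc_t^i$, an independent copy of $\Xc=(\x_1,\dots,\x_K)\sim\Dc$ with $\x_a\in\mathbb R^d$ and $K\ge2$. It plays some $\x_t^i\in\Xc_t^i$ and observes $y_t^i=\langle\tb,\x_t^i\rangle+\eta_t^i$.

Before the decision sets of a round are drawn, the agents and a server may exchange any finite number of messages, which are non-empty binary strings. The server has no observations of its own. All parties share a random seed. An agent's action is a function of the seed, its own past, its current decision set, and the list of messages it has received together with their arrival rounds. As in the lower bound of \citet{amani}, a bit is charged once for each recipient.

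\begin{assumption}\label{as}
The parameter $\tb$ lies in the unit ball $\mathbb B$, all $\|\x_a\|\le1$, and the $\eta_t^i$ are independent standard normal variables. The agents know $\Dc$, and $\E[\frac1K\sum_a\x_a\x_a^\top]\succeq\sigma I$ for some $\sigma>0$.
\end{assumption}

The last condition always holds after restricting to the span of the features, and $\sigma$ enters only a lower-order term of the lower bound. Assumption~\ref{as} is in force throughout.

\paragraph{Goal.}
Let $\Delta_{\tb}(a)=\max_{a'}\langle\tb,\x_{a'}-\x_a\rangle$ be the gap of arm $a$ in $\Xc$. The regret is the expected sum of the gaps of all $NT$ played arms. We want to find $R^*(B)$, the infimum of the worst-case regret over $\tb\in\mathbb B$ among algorithms that send at most $B$ bits in expectation for every $\tb\in\mathbb B$. The distribution $\Dc$ is held fixed.

The answer involves two objects. A \emph{policy} $\pi$ maps a decision set to a distribution on $[K]$. Its design matrix and its cost are
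\[
\Sigma_\pi=\E_{\Xc,\,a\sim\pi(\Xc)}[\x_a\x_a^\top],\qquad c_{\tb}(\pi)=\E_{\Xc,\,a\sim\pi(\Xc)}[\Delta_{\tb}(a)].
\]
A \emph{slack} is an integrable function $s(\Xc)$ that is bounded below by a positive constant. It defines
\[
\Hb_{\tb}(s)=\E\sum_{a<a'}\frac{(\x_a-\x_{a'})(\x_a-\x_{a'})^\top}{s(\Xc)+\Delta_{\tb}(a)+\Delta_{\tb}(a')}.
\]

\begin{definition}\label{def}
For $\Hb\succeq0$ and $\Lambda\succ0$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Lambda^{-1}\Hb$. For real $k\ge0$, put
\[
\Psi_k(\Hb,\Lambda)=\frac1N\sum_{j}\lambda_j+\sum_{j>k}\lambda_j .
\]
The \emph{tail coefficient} of $\Dc$ is $\rho(k)=\sup_{\tb\in\mathbb B}\rho_{\tb}(k)$, where
\[
\rho_{\tb}(k)=\inf_{\pi,s:\ \Sigma_\pi\succ0}\Big\{c_{\tb}(\pi)+\E s+\Psi_k\big(\Hb_{\tb}(s),T\Sigma_\pi\big)\Big\}.
\]
\end{definition}

The first term pays for exploration and the second for gaps that the learner does not try to resolve. The matrix $\Hb_{\tb}(s)$ converts estimation error into regret. In the third term, $k$ directions are learned from the data of all agents and the others from the data of one. The function $\Psi_k$ is non-decreasing and concave in $\Hb$, and non-increasing in $\Lambda$. For $0<\gamma\le1$ we have
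\begin{equation}\label{eq:scale}
c_{\gamma\tb}=\gamma c_{\tb},\qquad \Hb_{\gamma\tb}(\gamma s)=\Hb_{\tb}(s)/\gamma,\qquad \Hb_{\tb}(s)\preceq\Hb_{\gamma\tb}(s).
\end{equation}
In particular, $\rho_{\tb}(k)\le2\rho_{\tb/2}(k)$.

\paragraph{A motivating example.}
Suppose that $N$ copies of a search service choose between two layouts for each of $d$ query types. If all types are equally frequent, each copy needs advice on most of them. If a few types dominate the traffic, it may be enough to share what is known about those and to learn the rest locally. Section~\ref{sec:ex} shows how skewed the traffic must be for this to work, and that no protocol does substantially better.

\subsection{Contributions}

Our two theorems show that, for fixed $K$,
\begin{equation}\label{eq:main}
\frac{NT}{C\iota}\,\rho\Big(C\iota^3\Big(1+\frac BN\Big)\Big)-\frac{Nd}\sigma
\ \le\ R^*(B)\ \le\
CNT\,\rho\Big(\frac{B}{CN\iota^3}\Big)+CN,
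\end{equation}
where $C$ depends only on $K$, and does so polynomially. Taking $\tb=0$ and using $\Sigma_\pi\preceq I$ gives $NT\rho(k)\ge2\sqrt{NT}\,\E\|\x_1-\x_2\|$. The additive terms in \eqref{eq:main} are therefore negligible once $T$ exceeds a polynomial in $N$, $d$, $1/\sigma$ and $1/\E\|\x_1-\x_2\|$. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Distribution & Reference & Bits & Regret\\\hline
Any & \citet{amani} & $\Ot(dN)$ & $\Ot(\sqrt{dNT})$\\
One hard instance & \citet{amani} & below $dN/64$ & $\Omega(N\sqrt{dT})$\\\hline
Any & Theorems \ref{thm:lb} and \ref{thm:ub} & $\tilde\Theta(kN)$ & $\tilde\Theta(NT\rho(k))$\\
Single-agent regret $\sqrt{d_{\rm eff}T}$ & Corollary \ref{cor:barrier} & below $d_{\rm eff}N/\Ot(1)$ & $\tilde\Omega(N\sqrt{d_{\rm eff}T})$\\
Zipf, $\beta\le2$ & Section \ref{sec:ex} & $\tilde\Theta(dN)$ & centralized rate\\
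Zipf, $\beta>2$ & Section \ref{sec:ex} & $\tilde\Theta(N\min\{d,N^{1/(\beta-2)}\})$ & centralized rate\\\hline
\end{tabular}
\caption{Regret and communication for a known context distribution, fixed $K$, and large $N$ and $T$. The third row is to be read in the sense of \eqref{eq:main}.}
\label{tab}
\end{table}

\paragraph{A lower bound for every distribution.}
Our main result, Theorem~\ref{thm:lb}, converts an arbitrary protocol with $k$ bits per agent into a design and a subspace of dimension $\Ot(k)$ that perform almost as well. Thus non-linear codes, additional interaction, and messages tailored to each recipient gain at most logarithmic factors over a shared linear sketch. It follows that the barrier found by \citet{amani} is present in every distribution, with $d$ replaced by the squared single-agent regret divided by $T$.

\paragraph{\Alg.}
Theorem~\ref{thm:ub} gives an algorithm with regret $\Oc(NT\rho(k)+N)$ that sends $\Ot(kN)$ bits. Its regret bound has no logarithmic factor and holds for every $T$. The agents need not hold a common estimate or follow a common policy.

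\paragraph{Networks without a server.}
The same trade-off holds on every connected graph, up to an additive delay term. The number of bits depends on neither the degrees nor the spectral gap (Section~\ref{sec:dec}).

\section{RELATED WORK}

\paragraph{Distributed contextual linear bandits.}
The closest work is \citet{amani}. We take from it the model, the view of received messages as side information, and the use of the population design matrix in place of the empirical one. Communication-efficient algorithms for fixed or adversarial decision sets were given by \citet{wang}, \citet{huang} and \citet{fan}, and \citet{yang} use sketching to reduce the cost of federated linear bandits. \citet{salgia} and \citet{lau} prove lower bounds under bit constraints for a fixed action set. We know of no earlier work that matches upper and lower bounds in the present model for each context distribution.

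\paragraph{Distributed estimation.}
Lower bounds on the communication needed for estimation are due to \citet{zhang} and \citet{braverman}, and \citet{zhu} obtain a full trade-off for a nonparametric problem. Spending bits on the leading eigendirections is familiar from Gaussian rate-distortion theory \citep{cover}. In those problems the loss and the sampling distribution are given in advance. In ours, the directions that matter and the arms that are cheap to sample both depend on the unknown parameter.

\paragraph{Complexity measures for bandits.}
The sup-inf form of $\rho$ resembles the decision-estimation coefficient of \citet{foster} and the design problems of \citet{wagenmaker}, which concern a single learner. We bound $\rho$ using the inverse gap weighting of \citet{abe}.

\paragraph{Sampling and sketching.}
Our sketch uses leverage score sampling \citep{drineas}. Its analysis follows the weighted least squares argument for recovering a function from samples \citep{cohen,krieg}. Naming a sample by its position in a shared random list is a standard device in communication complexity \citep{harsha}.

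\section{LOWER BOUND ON COMMUNICATION COST}

In this section, we show that $k$ bits per agent cannot bring the regret much below $NT\rho(\Ot(k))$.

\begin{theorem}\label{thm:lb}
There is an absolute constant $C$ such that, for every $\Dc$ and every $B\ge0$,
\[
R^*(B)\ge\frac{NT\rho(k)}{CK^4\iota}-\frac{Nd}{\sigma},\qquad\text{where }k=CK^8\iota^3\Big(1+\frac BN\Big).
\]
The bound remains true if only the bits sent by the server are counted.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lb}}

The first lemma describes what a typical agent can know under a Gaussian prior. In terms of second moments, it knows little more than its own data and a low-rank part of the data of the others.

\begin{lemma}\label{lem:info}
Let $\tb\sim\mathcal N(\bar\tb,\A^{-1})$, and suppose that the server sends at most $2Nb$ bits in expectation, where $b\ge1$. Draw $(i,t)$ uniformly from $[N]\times[T]$. Let $\Vc$ consist of $(i,t)$ and everything that agent $i$ knows just before it sees $\Xc_t^i$, and put $\mub=\E[\tb\mid\Vc]-\bar\tb$. Let $\pi(\Xc)$ be the conditional law of the played arm given $\Xc_t^i=\Xc$. For every $\delta\in(0,1)$ there is a matrix $0\preceq\Q\preceq T\Sigma_\pi$ of rank at most $12b\iota/\delta^3$ such that
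\[
\E[\mub\mub^\top]\preceq3\big(\A^{-1}-(\A+T\Sigma_\pi+N\Q)^{-1}\big)+2\delta\A^{-1}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:info}. It allows the messages to depend on the recipient's own observations, and it accounts for the information carried by their arrival times.

Fix an algorithm with worst-case regret $R$ whose server sends at most $B$ bits in expectation for each $\tb\in\mathbb B$. Set
\[
b=1+\frac BN,\qquad r=\frac R{NT}+\frac4T,\qquad\lambda=32d\iota .
\]
We may assume that $\lambda/(\sigma T)\le1/2$. Otherwise Lemma~\ref{lem:igw} gives $T\rho(k)\le6K\sqrt{dT}\le48Kd\iota/\sigma$, and the theorem is trivial.

\paragraph{The construction.}
Fix $\tb_0$ with $\|\tb_0\|\le1/2$. We test the algorithm against the priors
\begin{equation}\label{eq:prior}
\tb\sim\mathcal N(\gamma^2\tb_0,\gamma^2\A^{-1}),\qquad\A\succeq\lambda I,\qquad\gamma\in\Gc:=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}.
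\end{equation}
These priors put a little mass outside $\mathbb B$. Write $\tb=\gamma^2\tb_0+\gamma\A^{-1/2}\mathbf g$ with $\mathbf g$ standard normal. Since $\E e^{\|\mathbf g\|^2/4}=2^{d/2}$,
\[
\mathbb P(\tb\notin\mathbb B)\le\mathbb P(\|\mathbf g\|^2>\lambda/4)\le2^{d/2}e^{-2d\iota}\le T^{-2}.
\]
Also $\E\|\tb\|^2\le1$, so $\E[2\|\tb\|\mathbf 1\{\tb\notin\mathbb B\}]\le2/T$.

Modify the algorithm so that the server falls silent rather than exceed $NbT$ bits. For $\tb\in\mathbb B$ this happens with probability at most $1/T$ and adds at most $2N$ to the regret. Under every prior \eqref{eq:prior}, the modified algorithm has Bayesian regret at most $r$ per agent and round, and its server sends at most $2Nb$ bits in expectation.

\paragraph{Bayesian regret.}
For each decision set, let $\x_*$ be the first best arm under $\tb_0$. Put $\vb_a=\x_a-\x_*$ and $\Delta_a=\Delta_{\tb_0}(a)$, and define
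\[
w_a=\|\vb_a\|_{\A^{-1}},\qquad f_a=\frac{w_a^2}{w_a+\Delta_a},\qquad F(\A)=\E\sum_af_a,
\]
with $0/0=0$. The potential $F$ is non-increasing in $\A$, and $F(u\A)\le F(\A)/u$ for $0<u\le1$. If $\A\succeq\lambda I$, then $w_a\le1$ and $F(\A)\le K$.

Up to a factor $\Oc(K)$ and an additive $1/T$, $F(\A)$ is the Bayesian regret of always playing $\x_*$, summed over $\gamma\in\Gc$. If it is much larger than $r$, the algorithm must be learning something, and Lemma~\ref{lem:info} tells us what form this takes. Set
\[
r_0=150K\iota r,\qquad\delta=(1200K)^{-2},\qquad\alpha=\delta/6 .
\]

\begin{lemma}\label{lem:step}
If $\A\succeq\lambda I$ and $F(\A)\ge r_0$, then there are a policy $\pi$ and a matrix $0\preceq\Q\preceq T\Sigma_\pi$ with
\[
\rank\Q\le24b\iota^2/\delta^3,\qquad c_{\tb_0}(\pi)\le50F(\A),\qquad F(\A+2T\Sigma_\pi+2N\Q)\le(1-2\alpha)F(\A).
\]
\end{lemma}

The proof is in Appendix~\ref{app:step}.

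\paragraph{Reduction from a protocol to a low-rank design.}
We apply Lemma~\ref{lem:step} repeatedly, each time building the previous gains into the prior. Let $\pi_0$ always play $\x_*$, and let $\Q_0=0$. Given $(\pi_j,\Q_j)$, put
\[
\A_j=\lambda I+\frac2\alpha\big(T\Sigma_{\pi_j}+N\Q_j\big),\qquad F_j=F(\A_j).
\]
If $F_j\ge r_0$, take $(\pi,\Q)$ from Lemma~\ref{lem:step} applied to $\A_j$. Otherwise take $(\pi,\Q)=(\pi_0,0)$. Define
\[
\pi_{j+1}=(1-\alpha)\pi_j+\alpha\pi,\qquad\Q_{j+1}=(1-\alpha)\Q_j+\alpha\Q .
\]
Then $\Q_j\preceq T\Sigma_{\pi_j}$ for all $j$, and $\A_{j+1}\succeq(1-\alpha)(\A_j+2T\Sigma_\pi+2N\Q)$. Hence $F_{j+1}\le(1-\alpha)F_j$ in the first case and $F_{j+1}\le2r_0$ in the second. It follows that
\[
F_j\le K(1-\alpha)^j+2r_0,\qquad c_{\tb_0}(\pi_{j+1})\le(1-\alpha)c_{\tb_0}(\pi_j)+50\alpha F_j .
\]
Stop at $n=1+\lceil2\iota/\alpha\rceil$. We have $(1-\alpha)^{n-1}\le e^{-2\iota}$, $\alpha n\le3\iota$, $K\iota e^{-2\iota}\le1/T$ and $r_0\ge600/T$. Therefore
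\[
F_n\le3r_0,\qquad c_{\tb_0}(\pi_n)\le50\alpha nK(1-\alpha)^{n-1}+100r_0\le101r_0 .
\]
Moreover $\rank\Q_n\le24nb\iota^2/\delta^3\le k$ when $C$ is large enough.

It remains to produce a policy and a slack for Definition~\ref{def}. Evaluate $w_a$ and $f_a$ at $\A_n$, and let $s=\sum_af_a+1/T$ and $\Hb=\Hb_{\tb_0}(s)$. Then $\E s\le4r_0$. The cases $\Delta_a\ge w_a$ and $\Delta_a<w_a$ both give $f_a+\Delta_a\ge(w_a+\Delta_a)/2$, so
\begin{equation}\label{eq:trace}
\tr(\Hb\A_n^{-1})\le2K\,\E\sum_a\frac{w_a^2}{s+\Delta_a}\le4KF_n\le12Kr_0 .
\end{equation}
Let $\bar\pi$ play a uniformly random arm with probability $\lambda/(\sigma T)$ and follow $\pi_n$ otherwise. Then $\Lambda:=T\Sigma_{\bar\pi}\succeq\lambda I+\frac12T\Sigma_{\pi_n}$. In particular $\Q_n/2\preceq\Lambda$. If $\Pb$ is the orthogonal projector onto the range of $\Lambda^{-1/2}\Q_n\Lambda^{-1/2}$, we get
\[
\A_n\preceq\frac4\alpha\Lambda^{1/2}(I+N\Pb)\Lambda^{1/2},\qquad(I+N\Pb)^{-1}\succeq\frac12\Big(\frac IN+I-\Pb\Big).
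\]
Since $\rank\Pb\le k$, Ky Fan's principle and \eqref{eq:trace} give $\Psi_k(\Hb,\Lambda)\le\frac8\alpha\tr(\Hb\A_n^{-1})\le96Kr_0/\alpha$. Gaps under $\tb_0$ are at most $1$, so
\[
\rho_{\tb_0}(k)\le101r_0+\frac\lambda{\sigma T}+4r_0+\frac{96Kr_0}\alpha=\Oc\Big(K^4\iota\Big(\frac R{NT}+\frac d{\sigma T}\Big)\Big).
\]
This holds whenever $\|\tb_0\|\le1/2$, and $\rho_{\tb}(k)\le2\rho_{\tb/2}(k)$. The theorem follows. \qed

\section{AN OPTIMAL ALGORITHM FOR EVERY CONTEXT DISTRIBUTION}

We now describe \Alg, which matches Theorem~\ref{thm:lb}, and then adapt it to networks without a server.

\subsection{Overview}

The input is an integer $0\le k\le d$. Set $L=6000$, $M=4K^4T^4$ and $J=\lceil16k\log(4k)\rceil$. For $k=0$ set $J=0$; all messages and all terms involving the sketch are then absent.

Time is divided into batches of doubling length, and agent $i$ keeps its own estimate $\hat\tb^i\in\mathbb B$. In each batch, agent 1 picks a sketch $\Sk\in\mathbb R^{J\times d}$, and the network averages its estimates of $\Sk\tb$. Sending $\Sk$ entry by entry would cost more than $d$ bits per agent. Instead, the seed provides a fresh list of $M$ samples from $\Dc$, and each row of $\Sk$ is a power of two times the difference of two arms of a listed set. Such a row has a short name.

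Agent 1 cannot afford to explain its policy, or how the averaged sketch should be decoded. Each agent therefore searches for its own way to use $\Sk$. A \emph{plan} is a tuple $(\pi,s,\W,\Gb)$ consisting of a policy with $\Sigma_\pi\succ0$, a slack $s\ge1/T$, a matrix $\W\succeq0$, and a decoder $\Gb\in\mathbb R^{d\times J}$ with $\Gb^\top\W\Gb\preceq8I$. In a batch of length $n$, put $\Lambda=n\Sigma_\pi$. The \emph{score} of the plan at $\hat\tb$ is
\begin{equation}\label{eq:score}
\frac{c_{\hat\tb}(\pi)}L+\E s+\lambda_{\max}\big(\Hb_{\hat\tb/L}(s)-\W\big)_+
+\big\|\W^{1/2}(I-\Gb\Sk)\Lambda^{-1/2}\big\|_F^2+\frac1N\big\|\Sk\Lambda^{-1/2}\big\|_F^2 .
\end{equation}
The fourth term measures the local error that the sketch does not correct. The fifth measures the noise that the agent contributes to the average.\footnote{For a fixed plan, the score is continuous in $(\hat\tb,\Sk)$. Its infimum therefore equals the infimum over a fixed countable family of plans, and near-minimizers can be selected measurably. The same applies to Definition~\ref{def}.}

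\begin{algorithm}[ht]
\caption{\Alg\ for agent $i$}
\DontPrintSemicolon
\textbf{Initialization:} $\hat\tb^i=0$. Stop as soon as $T$ rounds have been played.\;
\For{$m=0,\dots,\lfloor\log_2T\rfloor$, with $n=2^m$}{
Agent 1 chooses $\Sk$ as in Lemma~\ref{lem:sketch}, and the server forwards its name to all agents.\;
Choose a plan $(\pi^i,s^i,\W^i,\Gb^i)$ whose score at $\hat\tb^i$ is within $1/T$ of the infimum.\;
Play $\pi^i$ for $n$ rounds and compute $\bar\tb^i=(n\Sigma_{\pi^i})^{-1}\sum_t\x_t^iy_t^i$ over these rounds.\;
Send $\Sk\bar\tb^i$, with entries rounded to the nearest multiple of $1/(JT)$.\;
Receive the sum of the $N$ rounded vectors and divide it by $N$ to get $\z$.\;
Let $\hat\tb^i$ be a point of $\mathbb B$ closest to $\bar\tb^i+\Gb^i(\z-\Sk\bar\tb^i)$ in $\|\cdot\|_{\W^i}$.\;
}
\end{algorithm}

\subsection{Theoretical Results for \Alg}

\begin{theorem}\label{thm:ub}
There is an absolute constant $C$ such that, for every $\Dc$, every integer $0\le k\le d$ and every $\tb\in\mathbb B$, \Alg\ has regret at most $C(NT\rho(k)+N)$ and sends at most $CNk\iota^3$ bits in expectation.
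\end{theorem}

The proof is in Appendix~\ref{app:ub}. Together with Theorem~\ref{thm:lb}, it gives \eqref{eq:main}.

\begin{remark}
Lemma~\ref{lem:igw} shows that $\rho(d)\le4K\sqrt{d/(NT)}$. For fixed $K$, the choice $k=d$ thus gives regret $\Oc(\sqrt{dNT}+N)$ with $\Ot(dN)$ bits. This recovers the guarantee of \citet{amani} without their condition $T=\tilde\Omega(d^{22})$, although their dependence on $K$ is better.
\end{remark}

The next corollary extends their lower bound to all distributions and can be stated without $\rho$. Let $R_1$ be the minimax regret of one agent on $\Dc$ over $T$ rounds, and put $d_{\rm eff}=R_1^2/T$. Agents that never communicate can achieve regret $NR_1$.

\begin{corollary}\label{cor:barrier}
There is $C_K=\Oc(K^{10})$ such that, if $R_1\ge C_K\iota d/\sigma$ and $N+B\le d_{\rm eff}N/(C_K\iota^3)$, then $R^*(B)\ge NR_1/(C_K\iota)$.
\end{corollary}

\begin{proof}
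Let $C$ be valid in both theorems, and let $k$ be as in Theorem~\ref{thm:lb}. With input $0$, \Alg\ consists of $N$ copies of a single-agent algorithm, so $R_1\le C(T\rho(0)+1)$. For $C_K$ a large multiple of $K^{10}$, the hypotheses give $1+5K\sqrt{kT}\le R_1/(2C)$. Lemma~\ref{lem:igw} then yields $T\rho(k)\ge R_1/(4C)$. By Theorem~\ref{thm:lb},
\[
R^*(B)\ge\frac{NR_1}{4C^2K^4\iota}-\frac{Nd}\sigma\ge\frac{NR_1}{C_K\iota}.\qedhere
\]
\end{proof}

\subsection{Proof Sketch of Theorem \ref{thm:ub}}

We measure an estimate by how well it preserves gaps. For $\tb,\tb'\in\mathbb B$, let $e_{\tb,\tb'}(\Xc)$ be the least $e\ge0$ such that
\[
\Delta_{\tb}(a)\le2\Delta_{\tb'}(a)+e\quad\text{and}\quad\Delta_{\tb'}(a)\le2\Delta_{\tb}(a)+e\qquad\text{for all }a .
\]
Put $\dist(\tb,\tb')=\E\,e_{\tb,\tb'}$. This quantity is symmetric and at most $2$.

\begin{lemma}\label{lem:gap}
For all $\tb,\tb'\in\mathbb B$, all slacks $s$ and all policies $\pi$:
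\begin{enumerate}
\item[(a)] $\dist(\tb,\tb')\le\E s+\|\tb'-\tb\|_{\Hb_{\tb}(s)}^2$;
\item[(b)] $c_{\tb}(\pi)\le2c_{\tb'}(\pi)+\dist(\tb,\tb')$ and $\Hb_{\tb/L}(s+2e_{\tb,\tb'}/L)\preceq2\Hb_{\tb'/L}(s)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sketch}
Fix $\hat\tb^1\in\mathbb B$ and $n\le T$, and let $\bar\rho_n=\sqrt{T/n}\,(\rho(k)+1/T)$. Given the shared list, agent 1 can choose a sketch with $\|\Sk\|_F^2\le16K^2T$ and a plan with $\Gb^\top\W\Gb\preceq2I$ such that, in expectation over the list, the score at $\hat\tb^1$ is at most $133\bar\rho_n$ and the name of $\Sk$ has $\Oc(J\iota)$ bits.
\end{lemma}

Let $\varepsilon_m=\max_i\E\dist(\tb,\hat\tb^i)$ at the start of batch $m$. By Lemma~\ref{lem:gap}(b), a modification of the plan of agent 1 has expected score $\Oc(\bar\rho_n+\varepsilon_m/L)$ for every other agent. So every agent finds a good plan, although none is ever transmitted. The plans may differ greatly, but all local estimates are unbiased, and their sketches can be averaged. Lemma~\ref{lem:gap}(a) then gives $\varepsilon_{m+1}\le\Oc(\bar\rho_n)+\varepsilon_m/4$. The contraction comes from planning with $\hat\tb/L$ in place of $\hat\tb$, and it outweighs the doubling of the batch length.

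\subsection{Decentralized \Alg\ without Server}\label{sec:dec}

Suppose now that the agents are the nodes of a known connected graph of diameter $D$, and that a message crosses one edge per round. A bit is charged for each edge that it crosses. The decentralized algorithm of \citet{amani} pays an extra factor in communication that grows with the maximum degree and the inverse spectral gap. This factor can be removed.

\begin{corollary}
On every connected graph, regret $\Oc(NT\rho(k)+N(D+1)\iota)$ is achievable with $\Oc(Nk\iota^3)$ expected bits, for every integer $0\le k\le d$. Theorem~\ref{thm:lb} holds on every graph with $\iota^4$ in place of $\iota^3$.
\end{corollary}

\begin{proof}
Use a breadth-first spanning tree rooted at agent 1. In each batch, pass the name of $\Sk$ down the tree, the partial sums of the rounded sketches up, and the total down. The agents play arbitrarily during these at most $3D$ extra rounds, which adds at most $6ND$ regret per batch. The bound on message lengths in Appendix~\ref{app:finish} applies to partial sums, and the tree has $N-1$ edges.

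Conversely, a server can relay the messages of a graph protocol and attach the sender's name to each. It then sends $\Oc(\iota B)$ bits in expectation, and Theorem~\ref{thm:lb} applies.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

In this section, we evaluate $\rho$ for three families. Statements about regret assume that $T$ is a large enough polynomial in $d$ and $N$ for the additive terms in \eqref{eq:main} to be negligible.

\paragraph{Unequal frequencies.}
Let $p_1\ge\dots\ge p_d>0$ sum to one, and let $\Xc=(\e_j,-\e_j)$ with probability $p_j$. This is a weighted analogue of the hard instance of \citet{amani}. Every policy has $\Sigma_\pi=\diag(p_j)$, and the greedy policy costs nothing. Since $\Hb_{\tb}(s)\preceq\Hb_0(s)=\diag(4p_j/s_j)$, the supremum is attained at $\tb=0$, where the eigenvalues are $4/(Ts_j)$. For integer $k\le d$,
\begin{align*}
\rho(k)&=\min_{|\mathcal I|=k}\sum_j\inf_{s_j>0}\Big[p_js_j+\frac4{Ts_j}\Big(\frac1N+\mathbf 1\{j\notin\mathcal I\}\Big)\Big]\\
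&=\frac4{\sqrt T}\Big[\frac1{\sqrt N}\sum_{j\le k}\sqrt{p_j}+\sqrt{1+\frac1N}\sum_{j>k}\sqrt{p_j}\Big].
\end{align*}
Now let $p_j\propto j^{-\beta}$ for a fixed $\beta\ge0$.

If $\beta\le2$, the indices $j>d/2$ carry at least a fraction $1/(2+2\log d)$ of $\sum_j\sqrt{p_j}$. Hence any budget with $N+B\le dN/\Ot(1)$ leaves the regret a factor $\tilde\Omega(\sqrt N)$ above the centralized rate. At $\beta=2$ this happens even though $d_{\rm eff}=\Ot(1)$, so the converse of Corollary~\ref{cor:barrier} is false.

If $\beta>2$, the tail sum has order $(1+k)^{1-\beta/2}$ for $k\le d/2$. For $N+B\le dN/\Ot(1)$ we get
\[
R^*(B)=\tilde\Theta\Big(\sqrt{NT}+N\sqrt T\,(1+B/N)^{1-\beta/2}\Big).
\]
Regret $\Ot(\sqrt{NT})$ is reached at $N+B=\tilde\Theta(N\min\{d,N^{1/(\beta-2)}\})$, which can be far below $dN$.

Replacing each $\e_j$ by $a_j\e_j$ with $0<a_j\le1$ leaves $\rho$ unchanged. Thus the shape of the covariance spectrum of the features does not determine the communication cost.

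\paragraph{Spherical arms.}
Let the $K$ arms be independent and uniform on the unit sphere, and put $\vb=\x_1-\x_2$. Every policy has $\Sigma_\pi\preceq(K/d)I$. Taking $\tb=0$ and minimizing over orthogonal projectors $\Pb$ of rank $k$, we find
\[
\rho(k)\ge\min_{\Pb}\inf_s\E\Big[s+\frac{d\|(I-\Pb)\vb\|^2}{KTs}\Big]\ge2\sqrt{\frac d{KT}}\min_{\Pb}\E\|(I-\Pb)\vb\|\ge2\Big(1-\frac kd\Big)\sqrt{\frac d{KT}} .
\]
The last step uses $\|\vb\|\le2$ and $\E\|(I-\Pb)\vb\|^2=2(1-k/d)$. So $\tilde\Omega(dN)$ bits are needed here too.

\paragraph{Costly exploration.}
The supremum over $\tb$ cannot be replaced by $\tb=0$. In $\mathbb R^{d+1}$, draw $j$ uniformly from $[d]$. Let $\Xc=(\e_0,\e_j)$ with probability $q\le1/2$, and $\Xc=(q\e_j,-q\e_j)$ otherwise. At $\tb=0$ the uniform policy has $\Sigma_\pi\succeq\frac q{2d}I$, and the slack $s=2\|\x_1-\x_2\|\sqrt{d/(qT)}$ gives $\rho_0(0)\le14\sqrt{qd/T}$.

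At $\tb=\e_0$, the informative arm $\e_j$ has gap $1$. Every $\Sigma_\pi$ is diagonal, and a policy of cost at most $q^2$ has $(\Sigma_\pi)_{jj}\le3q^2/d$ for at least $d/2$ indices $j\in[d]$. For $k\le d/4$, at least $d/4$ of these are not discounted. Each contributes at least $(1-q)\big(s_j/d+4/(3Ts_j)\big)\ge1/\sqrt{dT}$, where $s_j$ is the slack on $(q\e_j,-q\e_j)$. Hence $\rho_{\e_0}(k)\ge\min\{q^2,\frac14\sqrt{d/T}\}$. For small $q$ and large $T$, the need for $\tilde\Omega(dN)$ bits comes from the price of exploration.

\section{CONCLUSION}

We characterized the minimax regret of distributed contextual linear bandits for every known context distribution and every communication budget. The bound $dN$ of \citet{amani} can be replaced by $\Ot(kN)$ when $\rho(k)$ is comparable to $\rho(d)$, and, up to logarithmic factors, only then.

Our bounds match up to logarithms for a fixed number of arms, and we have not optimized the powers of $K$ and $\iota$. For large $K$ a different coefficient is needed. In an ordinary $K$-armed bandit, for example, the server can simply name a good arm \citep{wang}, whereas $\rho$ counts linear measurements. We also make no claim about the computational cost of \Alg. Its short names for sketches rely on the knowledge of $\Dc$, and it is open whether the same curve can be attained when $\Dc$ must be learned.

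\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{abe} N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Amani et~al.(2022)]{amani} S.~Amani, T.~Lattimore, A.~Gy\"orgy and L.~F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. arXiv:2205.13170, 2022.
\bibitem[Braverman et~al.(2016)]{braverman} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem[Cohen and Migliorati(2017)]{cohen} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.}, 2017.
\bibitem[Cover and Thomas(2006)]{cover} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Drineas et~al.(2006)]{drineas} P.~Drineas, M.~Mahoney and S.~Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. \emph{SODA}, 2006.
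\bibitem[Fan et~al.(2023)]{fan} L.~Fan, R.~Zhou, C.~Tian and C.~Shen. Federated linear bandits with finite adversarial actions. \emph{NeurIPS}, 2023.
\bibitem[Foster et~al.(2021)]{foster} D.~Foster, S.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Harsha et~al.(2010)]{harsha} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem[Huang et~al.(2021)]{huang} R.~Huang, W.~Wu, J.~Yang and C.~Shen. Federated linear contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Krieg and Ullrich(2021)]{krieg} D.~Krieg and M.~Ullrich. Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.}, 2021.
\bibitem[Lau et~al.(2026)]{lau} I.~Lau, D.~McMorrow, K.~Jamieson and J.~Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.
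\bibitem[Salgia and Zhao(2022)]{salgia} S.~Salgia and Q.~Zhao. Distributed linear bandits under communication constraints. arXiv:2211.02212, 2022.
\bibitem[Tropp(2015)]{tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem[Wagenmaker et~al.(2021)]{wagenmaker} A.~Wagenmaker, J.~Katz-Samuels and K.~Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.
\bibitem[Wang et~al.(2019)]{wang} Y.~Wang, J.~Hu, X.~Chen and L.~Wang. Distributed bandit learning: near-optimal regret with efficient communication. arXiv:1904.06309, 2019.
\bibitem[Yang et~al.(2026)]{yang} H.~Yang, H.~Xie, X.~Liu and D.~Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.
\bibitem[Zhang et~al.(2013)]{zhang} Y.~Zhang, J.~Duchi, M.~Jordan and M.~Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. \emph{NeurIPS}, 2013.
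\bibitem[Zhu and Lafferty(2018)]{zhu} Y.~Zhu and J.~Lafferty. Distributed nonparametric regression under communication constraints. \emph{ICML}, 2018.
\end{thebibliography}

\appendix

\section{PROOF OF LEMMA \ref{lem:info}}\label{app:info}

The proof uses no norm bounds, so the substitution $\tb\mapsto\A^{1/2}\tb$, $\x\mapsto\A^{-1/2}\x$ lets us assume $\A=I$. Write $\Lambda=T\Sigma_\pi$ and $\phi(\mathbf X)=I-(I+\mathbf X)^{-1}$. The map $\phi$ is monotone for $\preceq$.

Let $\Vc_i$ be everything that agent $i$ knows at the end of round $T$. Put
\[
\Cb_i=\operatorname{Cov}(\tb\mid\Vc_i),\qquad\Vb_i=\sum_t\x_t^i(\x_t^i)^\top,\qquad\Y=I-\frac1N\sum_i\E\Cb_i .
\]
Then $\frac1N\sum_i\E\Vb_i=\Lambda$. The law of total covariance gives $0\preceq\E[\mub\mub^\top]\preceq\Y$. We bound $\Y$ in two ways.

\paragraph{The pooled data.}
Given the seed and the histories of all agents, $\tb$ is Gaussian with covariance $(I+\sum_j\Vb_j)^{-1}$. Each $\Vc_i$ is a function of this information. By operator convexity of the inverse, $\E\Cb_i\succeq(I+N\Lambda)^{-1}$, and so
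\begin{equation}\label{eq:pooled}
\Y\preceq\phi(N\Lambda).
\end{equation}

\paragraph{The received bits.}
Consider a list $\msg$ of messages with arrival rounds, containing $|\msg|$ bits in all. It is determined by giving, for each bit, its value, its round, and whether it ends a message. There are thus at most $(4T)^n$ lists with $n$ bits, and
\[
\ell(\msg)=|\msg|\log(8T)+\log2
\]
satisfies $\sum_{\msg}e^{-\ell(\msg)}\le1$. The lists $\msg_i$ actually received satisfy $\frac1N\sum_i\E\ell(\msg_i)\le3b\iota$.

Fix $i$. For a deterministic list $\msg$, let $h^{\msg}$ consist of the seed and the history that agent $i$ would produce if it were fed $\msg$, with the same decision sets and noise variables. If necessary, extend its decision rule arbitrarily to all lists. By induction over rounds, $\Vc_i=(\msg_i,h^{\msg_i})$. For fixed $\msg$, $h^{\msg}$ is the history of a single-agent algorithm. So $\tb$ given $h^{\msg}=h$ is Gaussian with covariance $\Gamma=(I+\Vb(h))^{-1}\preceq I$, where $\Vb(h)$ is the Gram matrix of the arms played in $h$.

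For $v=(\msg,h)$, let $\Pi(v)$ project onto the eigenvectors of $\Gamma^{-1/2}\Cb_i(v)\Gamma^{-1/2}$ with eigenvalue below $1-\delta$, and let $\nu(v)$ be its rank. Here we fix versions of the conditional mean and covariance given $\Vc_i=v$ that are defined for all $v$. Set
\[
g(\tb,v)=\frac{\nu(v)}2\log(1+\delta)-\frac\delta2\big\|\Pi(v)\Gamma^{-1/2}\big(\tb-\E[\tb\mid\Vc_i=v]\big)\big\|^2 .
\]
A Gaussian vector $\xib$ in $\mathbb R^\nu$ with identity covariance and any mean satisfies $\E e^{-\delta\|\xib\|^2/2}\le(1+\delta)^{-\nu/2}$. Hence $\E e^{g(\tb,(\msg,h^{\msg}))}\le1$ for every fixed $\msg$, and
\[
\E e^{g(\tb,\Vc_i)-\ell(\msg_i)}\le\sum_{\msg}e^{-\ell(\msg)}\,\E e^{g(\tb,(\msg,h^{\msg}))}\le1 .
\]
By Jensen's inequality, $\E g(\tb,\Vc_i)\le\E\ell(\msg_i)$. On the other hand, the choice of $\Pi$ gives
\[
\E[g(\tb,\Vc_i)\mid\Vc_i]\ge\frac{\nu(\Vc_i)}2\big(\log(1+\delta)-\delta(1-\delta)\big)\ge\frac{\delta^2\nu(\Vc_i)}4 .
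\]
Therefore $\frac1N\sum_i\E\nu(\Vc_i)\le12b\iota/\delta^2$. At $v=\Vc_i$ we also have
\[
\Cb_i\succeq(1-\delta)\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}\succeq\Gamma-\delta I-\Gamma^{1/2}\Pi\Gamma^{1/2},
\]
and the last matrix subtracted has trace at most $\nu(\Vc_i)$. Take expectations, average over $i$, and use operator convexity again. This gives
\begin{equation}\label{eq:bits}
\Y\preceq\phi(\Lambda)+\delta I+\Db,\qquad\Db\succeq0,\qquad\tr\Db\le12b\iota/\delta^2 .
\end{equation}

\paragraph{Combining the bounds.}
At most $k_0=12b\iota/\delta^3$ eigenvalues of $\Db$ exceed $\delta$. Put $\mathbf Z=\phi(\Lambda)+2\delta I$. By \eqref{eq:bits}, the quadratic form of $\Y$ is at most that of $\mathbf Z$ on a subspace of codimension at most $k_0$. So at most $k_0$ eigenvalues of $\mathbf Z^{-1/2}\Y\mathbf Z^{-1/2}$ exceed $1$. Splitting its spectrum at $1$ gives $\Y=\Y_1+\Y_2$ with $\Y_1,\Y_2\succeq0$, $\rank\Y_1\le k_0$ and $\Y_2\preceq\mathbf Z$.

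Let $\Q=\Y_1/N$. By \eqref{eq:pooled}, $\Y_1\preceq N\Lambda$ and $\Y_1\preceq I$. The first bound says that $\Q\preceq\Lambda$, and the second implies $\Y_1\preceq2\phi(\Y_1)$. Hence
\[
\Y\preceq2\phi(N\Q)+\phi(\Lambda)+2\delta I\preceq3\phi(\Lambda+N\Q)+2\delta I,
\]
which is the claim. \qed

\section{PROOF OF LEMMA \ref{lem:step}}\label{app:step}

Write $F=F(\A)$ and note that $|\Gc|\le2\iota$. For each $\gamma\in\Gc$, apply Lemma~\ref{lem:info} to the prior \eqref{eq:prior}, whose precision is $\A/\gamma^2$. Denote the resulting objects by $\mub_\gamma$, $\pi_\gamma$ and $\Q_\gamma$. With $\kappa=\sum_\gamma\gamma^2\in[1,4/3]$, define
\[
\pi=\frac1\kappa\sum_\gamma\gamma^2\pi_\gamma,\qquad\Q=\frac1\kappa\sum_\gamma\gamma^2\Q_\gamma,\qquad\A'=\A+2T\Sigma_\pi+2N\Q .
\]
Then $0\preceq\Q\preceq T\Sigma_\pi$ and $\rank\Q\le24b\iota^2/\delta^3$.

Define $\xi_a\in[0,1]$ by $\|\vb_a\|_{(\A')^{-1}}^2=(1-\xi_a)w_a^2$, with $\xi_a=0$ if $\vb_a=0$. Since $\A'\succeq\A+\gamma^2(T\Sigma_{\pi_\gamma}+N\Q_\gamma)$ for each $\gamma$, every fixed decision set satisfies
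\begin{equation}\label{eq:moments}
\E\langle\mub_\gamma,\vb_a\rangle^2\le(3\xi_a+2\delta)\gamma^2w_a^2,\qquad\E\langle\mub_\gamma,\vb_a\rangle^4\le3\gamma^4w_a^4 .
\end{equation}
The first bound comes from Lemma~\ref{lem:info}, and the second from the conditional Jensen inequality.

\paragraph{The potential decreases.}
Consider the uniformly random agent and round of Lemma~\ref{lem:info}, with decision set $\Xc$ and played arm $\hat a$. The set $\Xc$ is independent of $(\tb,\Vc)$, and $\hat a$ is a function of $(\Vc,\Xc)$. Given $\Xc$, we can write $\langle\tb,\vb_a\rangle=\gamma w_aZ_a-\gamma^2\Delta_a$ with $Z_a$ standard normal. Since one of the $\vb_a$ is zero,
\[
\E\max_a\langle\tb,\vb_a\rangle\ge\frac1K\E\sum_a(\gamma w_aZ_a-\gamma^2\Delta_a)_+ .
\]
Conditioning on $(\Vc,\Xc)$ gives
\[
\E\langle\tb,\vb_{\hat a}\rangle\le\E\sum_a\big(\langle\mub_\gamma,\vb_a\rangle-\gamma^2\Delta_a\big)_+ .
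\]
The two left-hand sides differ by the Bayesian regret per agent and round, which is at most $r$. Sum over $\gamma$ and apply Lemma~\ref{lem:dyadic}, using \eqref{eq:moments}, to obtain
\[
2\iota r\ge\frac1{25}\Big(\frac FK-\frac1T\Big)-12\,\E\sum_a\sqrt{3\xi_a+2\delta}\,f_a .
\]
Because $F\ge r_0$, we have $2\iota r+1/(25T)\le3\iota r\le F/(50K)$. Thus $\E\sum_a\sqrt{3\xi_a+2\delta}\,f_a\ge F/(600K)$. By Cauchy--Schwarz, $\E\sum_a(3\xi_a+2\delta)f_a\ge4\delta F$, that is, $\E\sum_a\xi_af_a\ge\frac23\delta F$.

Replacing $w_a$ by $\sqrt{1-\xi_a}\,w_a$ multiplies $f_a$ by at most $\sqrt{1-\xi_a}\le1-\xi_a/2$. Hence $F(\A')\le(1-\delta/3)F=(1-2\alpha)F$.

\paragraph{The policy is cheap.}
Since $-\langle\tb,\vb_{\hat a}\rangle\le\Delta_{\tb}(\hat a)$,
\[
\tfrac12\gamma^2\Delta_{\hat a}\le\Delta_{\tb}(\hat a)+\sum_a\big(\gamma w_aZ_a-\tfrac12\gamma^2\Delta_a\big)_+ .
\]
Take expectations, sum over $\gamma$, and apply Lemma~\ref{lem:dyadic}(a) with $\epsilon=1$ and gap $\Delta_a/2$. This gives $\frac\kappa2c_{\tb_0}(\pi)\le2\iota r+24F$, so $c_{\tb_0}(\pi)\le50F$. \qed

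\section{PROOF OF THEOREM \ref{thm:ub}}\label{app:ub}

\subsection{Proof of Lemma \ref{lem:gap}}

Fix $\Xc$. Let $\ub=\tb'-\tb$, let $\x_*$ be a best arm under $\tb$, and write $\Delta_a=\Delta_{\tb}(a)$ and $u_a=\langle\ub,\x_a-\x_*\rangle$. Put
\[
q=\sum_{a<a'}\frac{\langle\ub,\x_a-\x_{a'}\rangle^2}{s+\Delta_a+\Delta_{a'}},\qquad\tau=\frac{s+q}2 .
\]
The pair formed by $a$ and the best arm shows that $|u_a|\le\sqrt{q(s+\Delta_a)}\le\Delta_a/2+\tau$. Now
\[
\Delta_{\tb'}(a)=\max_{a'}(u_{a'}-\Delta_{a'})+\Delta_a-u_a,
\]
and the maximum lies in $[0,\tau]$. So $\Delta_a/2-\tau\le\Delta_{\tb'}(a)\le3\Delta_a/2+2\tau$, and $e_{\tb,\tb'}\le s+q$. Taking expectations proves (a).

In (b), the bound on the cost is immediate. The bound on $\Hb$ follows term by term from
\[
s+\frac{\Delta_{\tb'}(a)+\Delta_{\tb'}(a')}L\le2\Big(s+\frac{2e_{\tb,\tb'}}L+\frac{\Delta_{\tb}(a)+\Delta_{\tb}(a')}L\Big).\tag*{\qedsymbol}
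\]

\subsection{Proof of Lemma \ref{lem:sketch}}

Let $\gamma=\sqrt{n/T}$. Before looking at the list, choose $(\pi,s_0)$ within $1/T$ of the infimum that defines $\rho_{\gamma\hat\tb^1/L}(k)$. Put $s=s_0/\gamma+1/T$, $\Hb=\Hb_{\hat\tb^1/L}(s)$ and $\Lambda=n\Sigma_\pi=\gamma^2T\Sigma_\pi$. By \eqref{eq:scale}, $\Hb\preceq\gamma\Hb_{\gamma\hat\tb^1/L}(s_0)$, and so
\begin{equation}\label{eq:cert}
c_{\hat\tb^1}(\pi)/L+\E s+\Psi_k(\Hb,\Lambda)\le\bar\rho_n+1/T\le2\bar\rho_n .
\end{equation}
For $k=0$, take $\W=\Hb$ and stop. Assume from now on that $k\ge1$.

\paragraph{The shared list.}
Index the $M'=M\binom K2$ pairs of arms in the listed sets by $l$, and let
\[
\h_l=\frac{\x_a-\x_{a'}}{\sqrt{M\big(s(\Xc)+\Delta_{\hat\tb^1/L}(a)+\Delta_{\hat\tb^1/L}(a')\big)}},\qquad\W=\sum_l\h_l\h_l^\top .
\]
The matrix $\W$ is an average of $M$ independent matrices with mean $\Hb$ and Frobenius norm at most $2K^2T$. Using also the concavity of $\Psi_k$, we get
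\begin{equation}\label{eq:list}
\E\|\W-\Hb\|_F\le2K^2T/\sqrt M=1/T,\qquad\E\Psi_k(\W,\Lambda)\le\Psi_k(\Hb,\Lambda).
\end{equation}

\paragraph{The rows.}
Fix the list. If $\W=0$, take $\Sk=0$ and $\Gb=0$. Otherwise, we may construct $\Sk$ and $\Gb$ as if $\Lambda=I$. Indeed, the substitution $\h_l\mapsto\Lambda^{-1/2}\h_l$, $\Sk\mapsto\Sk\Lambda^{-1/2}$, $\Gb\mapsto\Lambda^{1/2}\Gb$, $\Lambda\mapsto I$ preserves $\Gb^\top\W\Gb$ and the last two terms of \eqref{eq:score}.

Let $k'=\min\{k,\rank\W\}$, and let $\Pb$ project onto the span of $k'$ leading eigenvectors of $\W$. Let the columns of $\Ub$ be these eigenvectors, scaled so that $\Ub^\top\W\Ub=I$. Draw $J$ independent indices with probabilities
\[
p_l=\frac{\|\Ub^\top\h_l\|^2}{2k'}+\frac1{2M'},
\]
and let $\Sk_0$ have the rows $\h_l^\top/\sqrt{Jp_l}$. Then $\E[\Sk_0^\top\Sk_0]=\W$, and each row of $\Sk_0\Ub$ has squared norm at most $2k/J$. By Lemma~\ref{lem:chernoff} and Markov's inequality, each of the statements
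\[
\Ub^\top\Sk_0^\top\Sk_0\Ub\succeq I/2,\qquad\|\Sk_0\|_F^2\le4\tr\W,\qquad\|\Sk_0(I-\Pb)\|_F^2\le4\tr(\W(I-\Pb))
\]
fails with probability at most $1/4$. Agent 1 picks an outcome for which all three hold.

Each row of $\Sk_0$ is a difference of two listed arms times a weight $\omega>0$. Rounding the weights up to powers of two gives $\Sk$, with $\Sk_0^\top\Sk_0\preceq\Sk^\top\Sk\preceq4\Sk_0^\top\Sk_0$.

\paragraph{The decoder.}
Let $\Gb=\Ub(\Sk\Ub)^\dagger$, where $\dagger$ denotes the pseudoinverse. Then $\Gb^\top\W\Gb\preceq2I$ and $\Gb\Sk\Pb=\Pb$. Hence $I-\Gb\Sk=(I-\Gb\Sk)(I-\Pb)$, and
\[
\|\W^{1/2}(I-\Gb\Sk)\|_F^2\le2\tr(\W(I-\Pb))+4\|\Sk(I-\Pb)\|_F^2\le66\tr(\W(I-\Pb)).
\]
Also $\|\Sk\|_F^2\le16\tr\W$. The last two terms of \eqref{eq:score} therefore sum to at most $66\Psi_k(\W,\Lambda)$. By \eqref{eq:cert} and \eqref{eq:list}, the expected score of $(\pi,s,\W,\Gb)$ is at most $132\bar\rho_n+1/T\le133\bar\rho_n$.

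\paragraph{The name.}
Return to the original coordinates. Since $1/(2M')\le p_l\le1$ and $s\ge1/T$, every weight satisfies
\[
\frac1{MJ(4+s_{\max})}\le\omega^2\le\frac{K^2T}J,
\]
where $s_{\max}$ is the largest slack in the list. The upper bound gives $\|\Sk\|_F^2\le16K^2T$. We have $\E s_{\max}\le2M\bar\rho_n$, and Lemma~\ref{lem:igw} gives $\bar\rho_n\le7K\sqrt d$. By Jensen's inequality, $\E|\log\omega|=\Oc(\iota)$ for each row. A row is named by its index $l$ and the exponent of its rounded weight, which takes $\Oc(\iota)$ bits in expectation. \qed

\subsection{Completing the proof of Theorem \ref{thm:ub}}\label{app:finish}

Consider batch $m$, of length $n=2^m$. Let $V_i$ be the score of the plan chosen by agent $i$, and let $v_m=\max_i\E V_i$. Recall that $\varepsilon_m=\max_i\E\dist(\tb,\hat\tb^i)\le2$.

\paragraph{Every agent has a good plan.}
Suppose that $(\pi,s,\W,\Gb)$ has score $V$ at $\tb'$. By Lemma~\ref{lem:gap}(b), the tuple $(\pi,s+2e_{\tb',\tb''}/L,2\W,\Gb)$ has score at most $2V+3\dist(\tb',\tb'')/L$ at $\tb''$. Apply this twice to the plan of Lemma~\ref{lem:sketch}, passing from $\hat\tb^1$ to $\tb$ and then to $\hat\tb^i$. The result is a plan, since $\Gb^\top(4\W)\Gb\preceq8I$. It is used only to bound the infimum that agent $i$ approximates, so its dependence on $\tb$ is harmless. We obtain
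\begin{equation}\label{eq:v}
v_m\le532\bar\rho_n+9\varepsilon_m/L+1/T\le533\bar\rho_n+9\varepsilon_m/L .
\end{equation}

\paragraph{The error contracts.}
Suppose that the batch is completed. Let $\E'$ denote expectation given everything up to the choice of the plans. Put $\Lambda_i=n\Sigma_{\pi^i}$ and $\xib^i=\bar\tb^i-\tb$. Under $\E'$, the $\xib^i$ are independent and centered. Their covariances are at most $2\Lambda_i^{-1}$, because the second moment of a reward given the played arm is at most $2$.

Let $\zb=\z-\Sk\tb$. It is the average of the $\Sk\xib^j$ plus a rounding error of squared norm at most $1/T$. Thus
\[
\E'\|\zb\|^2\le\frac4{N^2}\sum_j\|\Sk\Lambda_j^{-1/2}\|_F^2+\frac2T\le\frac4N\sum_jV_j+\frac2T .
\]
Before the projection, the error of agent $i$ is $(I-\Gb^i\Sk)\xib^i+\Gb^i\zb$. Projecting onto the convex set $\mathbb B$ does not increase the $\W^i$-distance to $\tb$. So the error $\ub$ of the new estimate satisfies $\|\ub\|\le2$ and
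\[
\E'\|\ub\|_{\W^i}^2\le4V_i+16\,\E'\|\zb\|^2\le4V_i+\frac{64}N\sum_jV_j+\frac{32}T .
\]
Let $\hat\tb^i$ still denote the old estimate, and put $\tilde s=s^i+2e_{\tb,\hat\tb^i}/L$. By \eqref{eq:scale}, Lemma~\ref{lem:gap}(b) and the third term of \eqref{eq:score},
\[
\Hb_{\tb}(\tilde s)\preceq\Hb_{\tb/L}(\tilde s)\preceq2\Hb_{\hat\tb^i/L}(s^i)\preceq2\W^i+2V_iI .
\]
Lemma~\ref{lem:gap}(a) now gives $\dist(\tb,\tb+\ub)\le9V_i+2\dist(\tb,\hat\tb^i)/L+2\|\ub\|_{\W^i}^2$. Taking expectations and using \eqref{eq:v},
\begin{equation}\label{eq:rec}
\varepsilon_{m+1}\le145v_m+\frac{2\varepsilon_m}L+\frac{64}T\le\Oc(\bar\rho_n)+\frac{1307}L\varepsilon_m\le\Oc(\bar\rho_n)+\frac{\varepsilon_m}4 .
\end{equation}

\paragraph{Regret.}
By Lemma~\ref{lem:gap}(b) and \eqref{eq:v}, the regret per agent and round in batch $m$ is at most $2Lv_m+\varepsilon_m=\Oc(\bar\rho_{2^m}+\varepsilon_m)$. Summing a geometric series gives $\sum_m2^m\bar\rho_{2^m}\le4(T\rho(k)+1)$. Multiply \eqref{eq:rec} by $2^{m+1}$ and sum over all batches but the last. This yields
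\[
\sum_m2^m\varepsilon_m\le2+\Oc(T\rho(k)+1)+\frac12\sum_m2^m\varepsilon_m .
\]
Hence each agent has regret $\Oc(T\rho(k)+1)$.

\paragraph{Communication.}
We have $\E\|\Sk\bar\tb^i\|^2\le16K^2T+2Nv_m$ and $v_m=\Oc(K\sqrt d)$. After multiplication by $JT$, each rounded entry is an integer with expected absolute value $e^{\Oc(\iota)}$. The same is true of its sum over any set of agents. An integer $u$ has a self-delimiting code of length $\Oc(\log(2+|u|))$, so Jensen's inequality bounds the expected length by $\Oc(\iota)$. Including the name of $\Sk$, a batch costs $\Oc(NJ\iota)$ bits in expectation. There are $\Oc(\iota)$ batches and $J=\Oc(k\iota)$, which gives $\Oc(Nk\iota^3)$ in total. \qed

\section{AUXILIARY LEMMAS}

\begin{lemma}\label{lem:igw}
For every $k\ge0$,
\[
\rho(k)\le6K\sqrt{d/T},\qquad\rho(d)\le4K\sqrt{d/(NT)},\qquad\rho(0)\le2\rho(k)+5K\sqrt{k/T}.
\]
\end{lemma}

\begin{proof}
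Fix $\tb$ and a constant $u>0$. Let $\pi_u$ give probability $u/(K(u+\Delta_{\tb}(a)))$ to each arm $a$, and the remaining probability to a best arm. Then $c_{\tb}(\pi_u)\le u$, $\Sigma_{\pi_u}\succ0$, and
\[
\Hb_{\tb}(u)\preceq2K\,\E\sum_a\frac{\x_a\x_a^\top}{u+\Delta_{\tb}(a)}\preceq\frac{2K^2}u\Sigma_{\pi_u}.
\]
So all eigenvalues for the pair $(\pi_u,u)$ are at most $2K^2/(uT)$. This gives $\rho(0)\le2u+4K^2d/(uT)$ and $\rho(d)\le2u+2K^2d/(uNT)$. Optimizing $u$ proves the first two claims.

For the third, take any $(\pi,s)$, with eigenvalues $\lambda_j$. The $j$-th eigenvalue for $((\pi+\pi_u)/2,\,s+u)$ is at most $\min\{2\lambda_j,4K^2/(uT)\}$. Hence $\rho(0)\le2\rho(k)+3u/2+4K^2k/(uT)$, and we optimize $u$ again.
\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $0\le w\le1$, $\Delta\ge0$ and $f=w^2/(w+\Delta)$.
\begin{enumerate}
\item[(a)] If $\E Y_\gamma^2\le\epsilon^2\gamma^2w^2$ and $\E Y_\gamma^4\le3\gamma^4w^4$ for all $\gamma\in\Gc$, then $\sum_{\gamma}\E(Y_\gamma-\gamma^2\Delta)_+\le12\epsilon f$.
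\item[(b)] If $Z$ is standard normal, then $\sum_\gamma\E(\gamma wZ-\gamma^2\Delta)_+\ge(f-1/T)/25$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $w>0$. Let $u=\min\{1,w/\Delta\}$, so that $f\le wu\le2f$.

(a) By Cauchy--Schwarz, the term with index $\gamma$ is at most $\epsilon\gamma w\,\mathbb P(Y_\gamma>\gamma^2\Delta)^{1/2}$. The terms with $\gamma\le u$ sum to at most $2\epsilon wu$. If $\gamma>u$, then $u=w/\Delta$, and the fourth moment bounds the probability by $3(u/\gamma)^4$. These terms sum to at most $\sqrt3\,\epsilon wu^2\sum_{\gamma>u}\gamma^{-1}\le2\sqrt3\,\epsilon wu$. The total is at most $6\epsilon wu\le12\epsilon f$.

(b) If $u<1/T$, then $f<1/T$ and there is nothing to prove. Otherwise some $\gamma\in\Gc$ lies in $(u/2,u]$. For this $\gamma$ we have $\gamma^2\Delta\le\gamma w$, so its term is at least $\gamma w\,\E(Z-1)_+\ge0.08\,wu/2\ge f/25$.
\end{proof}

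\begin{lemma}[{\citealp[Theorem 5.1.1]{tropp}}]\label{lem:chernoff}
Let $\mathbf X_1,\dots,\mathbf X_J$ be independent positive semi-definite $k'\times k'$ matrices with $\lambda_{\max}(\mathbf X_j)\le u$ and $\sum_j\E\mathbf X_j=I$. Then
\[
\mathbb P\Big(\lambda_{\min}\Big(\sum_j\mathbf X_j\Big)\le\frac12\Big)\le k'(2/e)^{1/(2u)}\le k'e^{-1/(8u)}.
\]
\end{lemma}

\end{document}
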